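# A Theory of Feed-Forward Order and Loop Survival under Spike Timing-Dependent Plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the topology that antisymmetric Spike Timing-Dependent Plasticity (STDP) produces from nearly uniform weights in a noise-driven linear network. For any number of neurons, and any weight bound that guarantees stability, a generic small perturbation of the uniform network evolves in finite time into a network with no loop of any length. Under slow online learning, the network's own fluctuations supply the perturbation. We then count the loops that survive among $N$ neurons when the initial disorder has size $N^{-\alpha}$. There are three regimes, separated by explicit thresholds. Under strong disorder, loops of length $k\ge3$ remain as common as in a shuffled network. Under weaker disorder, $N^{k-(k-1)\beta+o(1)}$ of them survive, for an explicit exponent $\beta$. Under still weaker disorder they disappear, the longest first. The proofs rest on a comparison principle: once one neuron lies downstream of another, STDP never reverses their order.

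## I. Introduction

A synapse obeying STDP grows when presynaptic activity precedes postsynaptic activity, and shrinks in the opposite case [1]. Two reciprocal synapses therefore compete, and a loop of length two is unstable [2]. Longer loops pose a harder problem, because no synapse in such a loop has direct access to the loop as a whole.

Kozloski and Cecchi proposed that STDP nonetheless eliminates loops of every length [3]. They derived the weight update for a linear network and argued that it lowers a scalar measure of loopiness. In simulations they observed fewer loops than in shuffled controls, together with a separation of neurons into in-hubs and out-hubs. They also noted a conflict with recordings in which cyclic motifs are common [4]. A decreasing scalar does not identify the state at which learning stops, however. It may decrease through the loss of reciprocal pairs while the long loops remain.

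Subsequent work has mostly addressed the final state by approximation or simulation. Feed-forward structure appears in networks with pacemakers or unequal intrinsic frequencies [5]. Babadi and Abbott explained loop elimination and hub formation by a pairwise approximation [6]. Ocker, Litwin-Kumar and Doiron closed the dynamics at two-synapse motifs, neglecting the weight bounds [7]. Ravid Tannenbaum and Burak expanded the drift exactly in motifs of all orders, and studied the resulting global structures numerically [8]. Rigorous results include averaging principles [9] and convergence for the inputs to a single neuron [10]. We know of no earlier proof that STDP makes a recurrent network of arbitrary size acyclic, and of no count of the loops it leaves behind.

Consider two neurons, one of which receives more than the other from every neuron and sends less to every neuron. We prove that STDP preserves this relation, whatever the rest of the network does. The fate of the loops is then decided by a race. Each reciprocal pair amplifies its own initial asymmetry, which orients the pairs at random. Meanwhile the network amplifies differences in total input, which orders the neurons. The second process is faster but starts from a smaller amplitude. We follow this race through the saturation of the weights and for all later times, retaining motifs of every order.

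## II. Results

### A. A proof that STDP preserves order among neurons

We use the linear model of [3], with $N\ge3$ neurons and hard bounds on the weights:

$$\dot x=(-I+J)x+\xi,\qquad \dot J_{ij}\propto\int_{-\infty}^{\infty}S(u)\,\mathbb E[x_i(u)x_j(0)]\,du. \tag{1}$$

Here $J_{ij}\in[0,2w]$ is the weight from $j$ to $i$, and $J_{ii}=0$. The inputs $\xi_i$ are independent white noises, of unit variance unless stated otherwise. The expectation is stationary for the current weights, which is the adiabatic approximation. The window $S$ is odd, bounded and nonzero, and on $(0,\infty)$ it is nonnegative and nonincreasing.

We assume $2w(N-1)<1$, which is exactly the condition that every admissible network be stable. Equivalently, the coupling $g=Nw/(1+w)$ satisfies $g<N/(2N-1)$. In particular $g\le3/5$.

The simulations of [3] start with every weight at half maximum. From that state an odd window keeps $J_{ij}+J_{ji}=2w$ for all time. Except in Theorem 2(a), we therefore write

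$$J_{ij}=w(1+X_{ij})\quad(i\ne j),\qquad X^T=-X,\qquad |X_{ij}|\le1 .$$

We measure lags in units of $1/(1+w)$, put $\kappa_n=\int_0^\infty S(u)e^{-u}u^n/n!\,du$, and normalize $S$ so that $\kappa_1=1$. Define $\gamma>0$ by

$$1+\gamma=\frac1{1-g/2}\sum_{n\ge1}\kappa_ng^{n-1}. \tag{2}$$

For an exponential window with time constant $\tau$, this equals $[(1-g/2)(1-g\theta)]^{-1}$, where $\theta=\tau/(1+\tau)$.

Let $s_i=N^{-1}\sum_lX_{il}$ be the net input to neuron $i$. In suitable units of learning time $t$, the linearized dynamics at $X=0$ is

$$\dot X_{ij}=(\mathcal LX)_{ij}=X_{ij}+\gamma(s_i-s_j). \tag{3}$$

Thus *gradient* matrices, with entries $v_i-v_j$, grow at rate $1+\gamma$. Their orthogonal complement grows at rate $1$. This splitting is the one used to rank items from pairwise comparisons [11].

We say that $i$ is *downstream* of $j$ if $X_{il}\ge X_{jl}$ for every $l$, including $l=i,j$. The following result concerns the full nonlinear dynamics, bounds included.

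**Theorem 1.** *If $i$ is downstream of $j$ at time $t_0$, it remains so for all $t\ge t_0$, and*
$$X_{ij}(t)\ge\min\{1,\;e^{t-t_0}X_{ij}(t_0)\}.$$

All proofs are in the Supplementary Information.

### B. Elimination of all loops

Does learning actually arrive at a network without loops? Each ordering of the neurons defines a *feed-forward network*, in which all forward weights equal $2w$ and all backward weights vanish.

**Theorem 2.** *Fix $N$ and $w$.*

*(a) Let $\Xi$ be any real matrix with zero diagonal for which the numbers $n_i=\sum_l(\Xi_{il}-\Xi_{li})$ are distinct. For all sufficiently small $\epsilon>0$, the solution of Eq. 1 with $J_{ij}(0)=w(1+\epsilon\Xi_{ij})$ reaches, in finite time, the feed-forward network ordered by increasing $n_i$. It then stays there.*

*(b) Start with all weights exactly equal to $w$, and apply the online rule with exponential window and learning rate $\eta$ (see Methods). As $\eta\to0$, the weights at learning time $\log(1/\eta)$ converge in law to a uniform choice among the $N!$ feed-forward networks.*

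Part (b) makes no adiabatic assumption and requires no difference between the neurons.

### C. The number of surviving loops of each length

How much initial disorder can a large network tolerate? Let $X(0)=N^{-\alpha}\Xi$, where $\alpha>0$ and $\Xi$ is antisymmetric with independent standard Gaussian entries above the diagonal. This state respects the bounds with probability tending to one.

As in [3], a connection is *functional* if its weight exceeds a threshold, which may be any number in $[0,2w)$. Let $\Lambda_k(t)$ be the number of directed cycles of functional connections through $k$ distinct neurons.

**Theorem 3.** *Fix $0<g\le1/2$, the window, $\alpha>0$ and $k\ge3$, and put*
$$\beta=\frac{\alpha\gamma-1/2}{1+\gamma}.$$
*With probability tending to one as $N\to\infty$, the following hold simultaneously for all thresholds and all $t\ge2\alpha\log N$.*

*(a) If $\beta<0$, then $X_{ij}(t)=\operatorname{sgn}\Xi_{ij}$ for all but $o(N^2)$ pairs, and*
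$$\Lambda_k(t)=(1+o(1))\frac{N^k}{k2^k}.$$

*(b) If $0<\beta<k/(k-1)$, then for constants $c,C>0$,*
$$cN^{k-(k-1)\beta}\le\Lambda_k(t)\le N^{k-(k-1)\beta}(\log N)^C .$$

*(c) If $\beta>k/(k-1)$, there is no loop of length $k$ or more. If $\beta>2$, the network is exactly feed-forward.*

The count in (a) agrees with that of a network whose final weights have been shuffled. For example, take $g=1/2$ and an exponential window with $\tau=1$, so that $\beta=(14\alpha-9)/32$. Loops of length at least three begin to be depleted at $\alpha=9/14$. Their length is bounded for $\alpha>41/14$, and none remains for $\alpha>57/14$.

### D. Out-hubs and the strength of external input

In the simulations of [3], the out-hubs were the neurons with the strongest external input. For fixed inputs of unequal strength, this relation holds for every pair of neurons.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let the inputs have distinct variances $d_i$, with $\max d_i/\min d_i\le1+c/g$. Starting from uniform weights $w$, the network reaches in finite time the feed-forward network ordered by decreasing $d_i$.*

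### E. Spiking neurons and synaptic delays

Consider linear Poisson (Hawkes) neurons with weight matrix $\frac gN(\mathbf 1\mathbf 1^T+X)$, whose diagonal is fixed. Let the synaptic kernel $E$ be a probability density on $(0,\infty)$, and let the external inputs be adjusted to keep all rates at a common value. Take an exponential window, and put $\chi=\int_0^\infty E(u)e^{-u/\tau}du$.

**Corollary 5.** *For each $E$ and $\tau$ there is $g_0>0$ such that, when $g\le g_0$, Theorems 1 and 3 hold for the adiabatic dynamics of this network, with $\gamma=g\chi/(1-g\chi)$.*

An added delay $\Delta$ multiplies $\chi$ by $e^{-\Delta/\tau}$ and so lowers $\beta$. Longer delays thus leave more loops, in agreement with the simulations of [3].

## III. Discussion

In the linear model, the prediction of [3] holds in its strongest form when learning begins close enough to uniformity. It fails in large networks with stronger independent disorder. There STDP removes nearly all reciprocal pairs but leaves longer loops at chance level. The presence of long loops is therefore compatible with standard STDP. The excess of reciprocal connections reported in [4] still requires another mechanism.

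The results also refine the experimental test proposed in [3]. Since $J_{ij}+J_{ji}=2w$, total input and total output are perfectly anticorrelated in all three regimes. A negative correlation between them does not by itself indicate that long loops have been removed. The spread of in-degrees is more informative: it is $o(N)$ when $\beta<0$, and of order $N$ when $\beta>0$.

Our theorems assume all-to-all connectivity, linear activity, an exactly odd window and additive updates with hard bounds. Theorem 3 assumes antisymmetric Gaussian disorder and does not cover the threshold values of $\beta$. We do not prove corresponding statements for integrate-and-fire neurons.

## IV. Methods

### A. Dynamics

With the bounds included, the adiabatic equation is

$$\dot X_{ij}=X_{ij}+Q_{ij}(X)-\nu_{ij}, \tag{4}$$

where $Q$ is given in Eq. 7. The reaction $\nu_{ij}$ vanishes when $|X_{ij}|<1$, and otherwise cancels any outward drift. For any two entries with values $X,X'$ and reactions $\nu,\nu'$, we have

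$$(\nu-\nu')(X-X')\ge0. \tag{5}$$

The reflection map on an interval is Lipschitz in the supremum norm [12]. Solutions therefore exist and are unique. On bounded time intervals they depend in a Lipschitz way on the initial state and on any added integrated forcing. Differential inequalities below hold for almost every $t$.

The online rule uses an exponential trace $v$ of the activity. Put $A=\frac gN(\mathbf 1\mathbf 1^T+X)$, and let $W$ be a standard Brownian motion. In learning time the rule reads

$$dx=\eta^{-1}(A-I)x\,dt+\eta^{-1/2}dW,\qquad \dot v=\eta^{-1}(x-v/\tau),$$
$$\dot X=H-\nu,\qquad H=\frac N{g\theta^2}(xv^T-vx^T),$$

with $x$, $v$ and $X$ initially zero.

### B. Analysis

We write $X_i$ for row $i$ of $X$. For vectors we use $\bar y=N^{-1}\sum_ly_l$, $\langle y,y'\rangle=N^{-1}\sum_ly_ly'_l$ and $\|y\|^2=\langle y,y\rangle$. For matrices, $\|X\|^2=N^{-2}\sum X_{ij}^2$ and $\|X\|_{\rm op}$ is the operator norm. The largest absolute entry is $\|\cdot\|_\infty$. The *density* of a set of neurons is its size divided by $N$.

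The matrix $(s_i-s_j)$ is the orthogonal projection of $X$ onto the gradient matrices. Hence $\|X\|^2\ge2\|s\|^2$, and

$$N^{-2}\sum_{i,j}\|X_i-X_j\|^2=2\|X\|^2-2\|s\|^2\ge\|X\|^2. \tag{6}$$

Constants $c,C$ may depend on $g$, the window, $\alpha$ and $k$. They never depend on time, and they depend on $N$ only in the proof of Theorem 2.

## Appendix: Supplementary Information

### 1. The update rule and its coefficients

Put $B=A^T$ and $P=\mathbf 1\mathbf 1^T/N$. Then $-I+J=(1+w)(A-I)$, the entries of $A$ lie in $[0,2g/N]$, and $A+B=2gP$. The Frobenius norm gives
$$\|A\|_{\rm op}\le\sqrt2\,g\le\varrho:=3\sqrt2/5<1 .$$

For input covariance $D$, the drift in Eq. 1 is a positive multiple of

$$F=\int_0^\infty\!\!\int_0^\infty S(u-u')\,e^{(A-I)u}De^{(B-I)u'}du\,du'=\sum_{a,b\ge0}f_{ab}A^aDB^b .$$

Here $f_{ab}=\mathbb E\,S(\Gamma_a-\Gamma'_b)=-f_{ba}$, where $\Gamma_a$ and $\Gamma'_b$ are independent sums of $a+1$ and $b+1$ unit exponentials. This is the analogue of the motif expansion of [8].

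Conditioning on which of the two first exponentials is smaller gives

$$f_{ab}=\tfrac12(f_{a-1,b}+f_{a,b-1}),\qquad f_{n,-1}:=\kappa_n,\qquad f_{-1,n}:=-\kappa_n .$$

For $b>a\ge0$, it follows that $f_{ba}$ is the expected payoff of a walk from $(b,a)$ that lowers a uniformly chosen coordinate at each step. The payoff is $0$ if the walk meets the diagonal, and $\kappa_n$ if it first reaches $(n,-1)$, where necessarily $n\ge1$. Since $S$ is nonincreasing, $1=\kappa_1\ge\kappa_2\ge\dots>0$. Thus $0\le f_{ba}\le1$ and $f_{10}=1/2$.

We scale learning time so that the drift of $X$ is $(N/g)F$. For $D=I$ this gives Eq. 4, with

$$Q=\frac Ng\sum_{a+b\ge2}f_{ab}A^aB^b . \tag{7}$$

Rows $i$ and $j$ of $A$ differ by $\frac gN(X_i-X_j)$, and those of $B$ differ by the negative of this vector. Factoring out the first letter of each product gives

$$Q_{il}-Q_{jl}=\frac1N\sum_p(X_{ip}-X_{jp})L_{pl},\qquad L=N\sum_{a+b\ge1}c_{ab}A^aB^b, \tag{8}$$

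where $c_{ab}=f_{a+1,b}+1_{\{a=0\}}f_{b+1,0}$. The terms with $a+b=1$ contribute the constant $2gf_{20}$ to each entry of $L$.

At $X=0$, antisymmetry of $f$ shows that every entry of $L$ equals $2\sum_{a\ge2}f_{a0}g^{a-1}$. The recursion $f_{a0}=\frac12(f_{a-1,0}+\kappa_a)$ identifies this number with $\gamma$ in Eq. 2. Taking $l=j$ in Eq. 8 then gives Eq. 3.

Finally, let $V=A^aB^b$ have length $n=a+b\ge2$, and let $V'$ be $V$ without its first and last letters. With signs determined by those letters,

$$NV_{pl}=g^2\langle\mathbf 1\pm X_p,\;V'(\mathbf 1\pm X_l)\rangle,\qquad 0\le NV_{pl}\le4g^2\varrho^{n-2}. \tag{9}$$

### 2. Positivity and preservation of order

The expansion of $L$ has terms of both signs. The central estimate is that the positive ones always prevail.

**Lemma 1.** *For every admissible $X$ and all $p,l$, we have $L_{pl}\ge g/16$.*

*Proof.* We first show that

$$0\le(A^b\mathbf 1)_l\le2g^b\qquad(b\ge1). \tag{10}$$

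For a complex vector $y$ of Euclidean length one, $|y^*Ay|\le|y|^TA|y|=g|y|^TP|y|\le g$. So the numerical radius of $A$ is at most $g$. Berger's power inequality [13] states that the numerical radius of $A^n$ is at most the $n$th power of that of $A$. Hence $\langle\mathbf 1,A^n\mathbf 1\rangle\le g^n$, a weighted form of the tournament path bound of [14]. One more multiplication by $A$, whose entries are at most $2g/N$, gives Eq. 10.

Next we claim that

$$L=\frac N2\sum_{n\ge1}\kappa_{n+1}(A^n+B^n)+g\sum_{a\ge1,\,b\ge0}f_{ab}(A^{a-1}\mathbf 1)(A^b\mathbf 1)^T. \tag{11}$$

The second term is $N\sum f_{ab}A^{a-1}\frac{A+B}2B^b$. Its coefficient of $NA^aB^b$ is
$$\tfrac12\big(f_{ab}1_{\{a\ge1\}}+f_{a+1,b-1}1_{\{b\ge1\}}\big).$$
By the recursion, this equals $c_{ab}$ when $a,b\ge1$. For $(a,b)=(n,0)$ or $(0,n)$ with $n\ge1$, it falls short of $c_{ab}$ by $\kappa_{n+1}/2$. This proves Eq. 11.

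In the first sum of Eq. 11, keep only $n=1$. In the second, discard the nonnegative terms with $1\le b\le a$. Equation 10 then gives

$$\frac{L_{pl}}g\ge\Psi(\kappa):=\kappa_2+R_1-2\sum_{a\ge2}(\tfrac35)^{a-1}R_a^-,\qquad R_a=f_{a0}-2\sum_{b>a}(\tfrac35)^bf_{ba},$$

where $R^-=\max(-R,0)$. The recursion defines $f$ linearly for any bounded sequence $\kappa$, so $\Psi$ is concave. Our sequence is a convex combination of $(1,0,0,\dots)$ and a sequence with $\kappa_1=\kappa_2=1$ and all terms in $[0,1]$. It suffices to treat these two cases.

*First case.* The recursion gives $f_{b0}=2^{-b}$ and $f_{b1}=(b-1)2^{-b-1}\le1/8$ for $b\ge1$. Hence $f_{ba}\le1/8$ whenever $b>a\ge1$. It follows that $R_1=\frac12-\frac9{49}$ and $R_a^-\le\frac58(\frac35)^{a+1}$. Therefore
$$\Psi\ge\frac12-\frac9{49}-\frac{81}{320}>\frac1{16}.$$

*Second case.* Now $f_{a0}\ge3\cdot2^{-a}$ for $a\ge2$. Also $f_{ba}\le\pi_{ba}$, the probability that the walk avoids the diagonal. The recursion gives $\pi_{b1}=1-(b+3)2^{-b-1}$, and translating the walk gives $\pi_{b+1,a+1}\le\pi_{ba}$. Thus
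$$2\sum_{b>a}(\tfrac35)^bf_{ba}\le2(\tfrac35)^{a-1}\sum_{b\ge2}(\tfrac35)^b\pi_{b1}=\tfrac{54}{49}(\tfrac35)^{a-1}.$$
So $R_1\ge\frac12-\frac{54}{49}$ and $R_2>0$. For $a\ge3$ we have $R_a^-\le\frac{54}{49}(\frac35)^{a-1}-3\cdot2^{-a}$, the right side being positive. Summing,
$$\Psi\ge\frac32-\frac{54}{49}-\Big(\frac{108}{49}\cdot\frac{81}{400}-\frac{27}{70}\Big)>\frac13 .\qquad\square$$

For a pair $i,j$ we use from now on

$$y=e^{-t}(X_i-X_j),\qquad q_l=\frac1N\sum_py_pL_{pl}.$$

Note that $X_{ij}=e^ty_j$, $Q_{ij}=e^tq_j$ and $s_i-s_j=e^t\bar y$. By Eqs. 4 and 8, $\dot y_l=q_l-e^{-t}(\nu_{il}-\nu_{jl})$. Equation 5 then gives

$$\frac d{dt}|y_l|\le|q_l|,\qquad \frac d{dt}y_l^-\le q_l^-. \tag{12}$$

**Proof of Theorem 1.** By Lemma 1 and Eq. 9, $0\le L_{pl}\le C$. So $q_l^-$ is at most $C$ times the mean of $y^-$. If this mean vanishes at $t_0$, then Eq. 12 and Gronwall's inequality keep it zero. Thus $y\ge0$ and $Q_{ij}\ge0$ for $t\ge t_0$. Equation 4 gives the stated lower bound. $\square$

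**Proof of Theorem 4.** Scale the variances so that $\min d_i=1$. The factorization used in Eq. 8 now gives

$$\frac Ng(F_i-F_j)=(X_i-X_j)M+\frac Ng(d_j-d_i)\sum_{b\ge1}f_{b0}(B^b)_j,$$
$$M=\sum_{a\ge1,\,b\ge0}f_{ab}A^{a-1}DB^b+d_i\sum_{b\ge1}f_{b0}B^{b-1}.$$

When $D=I$ we have $M=I+L/N$. Increasing the variances lowers entries of $M$ only through terms with $1\le a<b$, which contain at least two letters. By Eq. 9, the total decrease is at most $(c/g)C_0g^2/N$ for an absolute constant $C_0$. With $c=1/(16C_0)$, Lemma 1 gives $M\ge I$ entrywise.

If $d_j>d_i$, the additional forcing term is nonnegative, and its $j$th entry is at least $(d_j-d_i)/2$. The proof of Theorem 1 shows that $X_i\ge X_j$ at all times. The drift of $X_{ij}$ is then at least $(d_j-d_i)/2$, so $X_{ij}$ reaches $1$ and stays there. $\square$

### 3. Elimination of all loops

In this section $N$ is fixed and $|\cdot|$ is the Euclidean norm. Call $X$ *strictly ordered* if, after relabelling, $X_{il}>X_{jl}$ for all $i>j$ and all $l$.

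By Theorem 1, a strictly ordered state reaches the corresponding feed-forward network in finite time, uniformly on compact sets of such states. At that network every drift points strictly outward, since $X_{ij}+Q_{ij}\ge1$ for $i>j$. A neighborhood of it in the full box of weights is therefore absorbed within unit time. By continuous dependence, the set of states absorbed in finite time is open in that box.

**Proof of Theorem 2(a).** Write $J_{ij}=w(1+Y_{ij}+X_{ij})$, with $Y$ symmetric. The drift is smooth and antisymmetric, and it vanishes when $X=0$. Until a bound is met, $Y$ is constant and of order $\epsilon$, so
$$\dot X=\mathcal LX+O\big(|X|(|X|+\epsilon)\big).$$

Fix a small $h>0$ and define $t_1$ by $\epsilon e^{(1+\gamma)t_1}=h$. Duhamel's formula and a continuity argument give $|X(t)|\le C\epsilon e^{(1+\gamma)t}$ on $[0,t_1]$. They then give
$$X_{ij}(t_1)=h\,\frac{n_i-n_j}{2N}+O(h^2)+o(1)\qquad(\epsilon\to0).$$
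For $h$ small enough, every limit point of the state at time $t_1$ has $Y=0$ and is strictly ordered by the $n_i$. Openness of the absorbed set completes the proof. $\square$

**Proof of Theorem 2(b).** We combine the usual corrector method for averaging with the principle that small noise leaves an unstable point along its fastest directions [15]. Put $t_\eta=\log(1/\eta)$.

Whatever $X$ does, $x^T(A-I)x\le-(1-g)|x|^2$. By Itô's formula and the Burkholder–Davis–Gundy inequality, the supremum of $|(x,v)|$ over any interval of length $\eta$ has uniformly bounded moments of every order. A union bound shows that $|(x,v)|\le\eta^{-1/10}$ on $[0,t_\eta]$ with probability tending to one.

Let $\eta^{-1}\mathcal G_X$ be the generator of $(x,v)$ for frozen $X$. Let $K$ be a quadratic form in $(x,v)$, smooth in $X$, with stationary mean $K_*(X)$. The frozen system is stable, so a Lyapunov equation gives a quadratic form $\Phi$, smooth in $X$, with $\mathcal G_X\Phi=K_*-K$. Itô's formula yields

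$$(K-K_*)\,dt=\sqrt\eta\,\nabla_x\Phi\cdot dW-\eta\,d\Phi+\eta\,\partial_X\Phi[\dot X]\,dt. \tag{13}$$

Apply this to the entries of $H$, whose stationary mean is $X+Q$. Uniformly on $[0,t_\eta]$, in probability,
$$R(t):=\int_0^t(H-X-Q)\,dt'=\sqrt\eta\,\mathcal M(t)+o(\sqrt\eta),$$
where $\mathcal M$ is a continuous martingale whose bracket density has bounded expectation. By Doob's inequality, $\sup_{[0,t_\eta]}|R|\to0$. Thus $X$ follows Eq. 4 to within $o(1)$, simultaneously on all subintervals of a fixed length. In particular $X\to0$ on bounded initial intervals.

The bracket density of $\mathcal M$ is again a quadratic form. Applying Eq. 13 to it shows that the bracket converges to a deterministic linear function of $t$. By the martingale central limit theorem, $\mathcal M$ converges in law to a Brownian motion.

The component of this limit along $s_i-s_j$ has positive variance. Otherwise, since the stationary law of $(x,v)$ is nondegenerate, the corresponding corrector at $X=0$ would not depend on $x$. It would equal $v^T\Sigma v$ for a symmetric $\Sigma$, so that $\mathcal G_0\Phi=2v^T\Sigma(x-v/\tau)$. The corresponding component of $H$ is nonzero and bilinear in $x$ and $v$. Comparing terms quadratic in $v$ forces $\Sigma=0$, a contradiction.

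Now put
$$V(t)=\eta^{-1/2}e^{-(1+\gamma)t}\int_0^te^{\mathcal L(t-u)}dR(u).$$
Up to $o(1)$, its gradient part is that of $\int_0^te^{-(1+\gamma)u}d\mathcal M$, and its complementary part is that of $e^{-\gamma t}\int_0^te^{-u}d\mathcal M$. Hence $\sup_{[0,t_\eta]}|V|$ is tight.

Define $t_1$ by $\sqrt\eta\,e^{(1+\gamma)t_1}=h$. Then $V(t_1)$ converges in law to $(G_i-G_j)$, where $G$ is Gaussian with almost surely distinct entries, and its law does not depend on $h$. On the event $\sup|V|\le C_1$, Duhamel's formula gives $X(t_1)=hV(t_1)+O(C_1^2h^2)$ for small $h$.

Choose $C_1$ large and then $h$ small. With limiting probability as close to one as we wish, $X(t_1)$ lies in a fixed compact set of strictly ordered states. A bounded time later it is within $o(1)$ of a feed-forward network. It remains within $o(1)$ until $t_\eta$, by comparison with Eq. 4 on successive unit intervals. Permutation symmetry makes all orderings equally likely. $\square$

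### 4. Estimates that are uniform in the size of the network

**Lemma 2.** *For every admissible $X$ and every pair,*

$$|q_l-\gamma\bar y|\le C(\|X\|+\|X_l\|)\|y\|,\qquad |\bar q-\gamma\bar y|\le C\|s\|\|y\|, \tag{14}$$

$$\|Q\|_\infty\le C\big(\|s\|_\infty+\|X\|_\infty\|X\|_{\rm op}/N\big). \tag{15}$$

*Proof.* We have $A\mathbf 1=g(\mathbf 1+s)$ and $B\mathbf 1=g(\mathbf 1-s)$. For any product $V$ of $n\ge1$ letters $A,B$, telescoping gives
$$\|V\mathbf 1-g^n\mathbf 1\|\le n\varrho^n\|s\|,\qquad \|V-g^nP\|_{\rm op}\le n\varrho^n\|X\|_{\rm op}/N .$$
The first bound yields $\|N^{-1}L\mathbf 1-\gamma\mathbf 1\|\le C\|s\|$. Inserted in Eq. 9, it also yields $|L_{pl}-\gamma|\le C(\|X_p\|+\|X_l\|+\|X\|)$. Equation 14 follows by Cauchy–Schwarz.

Expanding Eq. 9 also gives
$$NV_{pl}=g^n+O(n\varrho^n\|s\|_\infty)\pm g^2\langle X_p,V'X_l\rangle .$$
In Eq. 7 the constants $g^n$ cancel, by antisymmetry of $f$. For $n=2$, the last terms cancel between $A^2$ and $B^2$. For $n\ge3$, they are bounded by $Cn\varrho^n(\|s\|_\infty^2+\|X\|_\infty^2\|X\|_{\rm op}/N)$. Summing proves Eq. 15. $\square$

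The second estimate in Eq. 14 involves $\|s\|$, which can be much smaller than $\|X\|$. This lets us follow the ordering while it is still hidden in the disorder.

**Lemma 3.** *There is $h_0>0$ with the following property. Take positive numbers $\delta\ge\|X(0)\|_\infty$ and $\sigma\ge\|s(0)\|_\infty$, and put*
$$h(t)=\delta e^t+\sigma e^{(1+\gamma)t},\qquad m(t)=\|y(0)\|+e^{\gamma t}|\bar y(0)|.$$
*While $h(t)\le h_0$, we have $\|X\|_\infty\le3h<1$ and $\|s\|_\infty\le3\sigma e^{(1+\gamma)t}$. Moreover, for every pair and every $l$,*

$$|y_l(t)-y_l(0)-(e^{\gamma t}-1)\bar y(0)|\le Chm\le m/2. \tag{16}$$

*If $h(t_1)\le h_0$ and $s_i(0)-s_j(0)\ge12\delta e^{-\gamma t_1}$, then $i$ is downstream of $j$ for $t\ge t_1$, and $X_{ij}(t)=1$ for $t\ge\log(1/\delta)$.*

*Proof.* Pairs with $y(0)=0$ keep $y=0$, by Theorem 1. Consider a maximal interval on which the bounds on $X$ and $s$ hold and $\|y\|\le2m$ for all other pairs. No bound is met there, so $\dot y=q$. Equation 14 gives
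$$|\bar y(t)-e^{\gamma t}\bar y(0)|\le C\int_0^te^{\gamma(t-u)}\sigma e^{(1+\gamma)u}m(u)\,du\le C\sigma e^{(1+\gamma)t}m(t).$$
It also gives $|\frac d{dt}(y_l-\bar y)|\le Chm$. Since $\int_0^th\le h(t)$, the first inequality of Eq. 16 follows.

Using $e^tm\le2h$ and $\bar s=0$, we deduce
$$\|X\|_\infty\le(2+Ch)h,\qquad \|s\|_\infty\le(2+Ch)\sigma e^{(1+\gamma)t},\qquad\|y\|\le(1+Ch)m .$$
For small $h_0$ these improve the assumed bounds, which therefore persist.

For the last assertion, note that $\|y(0)\|_\infty\le2\delta$. Equation 16 gives $y_l(t_1)\ge\frac12e^{\gamma t_1}\bar y(0)-5\delta\ge\delta$ for every $l$. Now apply Theorem 1. $\square$

### 5. Upper bounds on the number of loops

In the setting of Theorem 3, put
$$\epsilon=N^{-\alpha},\qquad \lambda=\log N,\qquad T_0=\log(1/\epsilon),\qquad z_i=N^{-1/2}\sum_l\Xi_{il}.$$

The vector $z$ has covariance $I-P$, and it is independent of the part of $\Xi$ orthogonal to the gradients. We may therefore construct $\Xi$ as

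$$\Xi_{ij}=\Xi'_{ij}-\frac{z'_i-z'_j}{\sqrt N}+\frac{G_i-G_j}{\sqrt N},\qquad z_i=G_i-\bar G. \tag{17}$$

Here $\Xi'$ is a copy of $\Xi$ with normalized row sums $z'$, and $G$ is an independent standard Gaussian vector. By Gaussian tail bounds and the Dvoretzky–Kiefer–Wolfowitz inequality, the following hold with probability tending to one:

- $\|\Xi\|_\infty,\|z\|_\infty\le\lambda$, and $\|z\|,\max_i\|\Xi_i\|\le2$;
- $\|\Xi-\Xi'\|_\infty\le1$ and $|\bar G|\le1/2$;
- every interval $\mathcal I$ contains at most $N(|\mathcal I|+N^{-1/3})$ of the $z_l$;
- each of $[2,5/2]$ and $[-5/2,-2]$ contains some $z_l$.

We work on this event, and use Lemma 3 with $\delta=\epsilon\lambda$ and $\sigma=\epsilon\lambda/\sqrt N$.

Suppose that $\beta>0$. Define $T$ by $e^{(1+\gamma)T}=\sqrt N/\epsilon$, and put
$$\rho=\epsilon e^T=N^{-\beta},\qquad T_1=T-2\log\lambda,\qquad\rho_+=12\lambda^{1+2\gamma}\rho .$$
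Then $h(T_1)=\rho/\lambda+\lambda^{-1-2\gamma}\to0$. Lemma 3 gives

$$z_i-z_j\ge\rho_+\ \Longrightarrow\ i\text{ is downstream of }j\text{ for }t\ge T_1,\text{ and }X_{ij}=1\text{ for }t\ge T_0. \tag{18}$$

After time $T_0$, the value of $z$ thus drops by less than $\rho_+$ along any connection of positive weight. Sort the values of $z$ on a loop. The loop crosses each gap between consecutive values in the downward direction, so every gap is less than $\rho_+$. A loop of length at least $k$ therefore contains $k$ neurons whose values lie in an interval of length $k\rho_+$.

By Eq. 17, the expected number of such $k$-tuples is at most $CN^k\rho_+^{k-1}$. Markov's inequality proves the upper bound in (b) and the first assertion of (c). If $\beta>2$, the same calculation for pairs shows that Eq. 18 decides every pair. This completes (c). $\square$

### 6. Loops that survive

We now prove the lower bound in (b). We show that a pair with nearly equal values of $z$ keeps its initial orientation whenever $\Xi_{ij}$ exceeds a constant. Put
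$$r(t)=e^{-(1+\gamma)(T-t)},\qquad\omega(t)=e^{-\gamma(T-t)} .$$
For large $N$ we have $h(T_1)\le\omega(T_1)$ and $\rho\lambda\le r(T_1)$. Also $e^{(1+\gamma)t}\bar y(0)=r(t)(z_i-z_j)$.

*Step 1: the size of the weights.* We claim that there is a constant $\Theta_0$ such that, on $[T_1,T-\Theta_0]$,

$$|X_{il}(t)|\le Cr(t)(1+|z_i|+|z_l|)\quad\text{for all }i,l. \tag{19}$$

At time $T_1$, Eq. 16 gives this bound both for $|X_{il}|$ and for $\|X_i-X_l\|$. Equations 12 and 14 give $\frac d{dt}\|y\|\le(\gamma+C\|X\|)\|y\|$, even when some weights are at their bounds. Hence
$$\|X_i-X_l\|\le Cr(t)(1+|z_i|+|z_l|)\exp\Big(C\int_{T_1}^t\|X\|\Big).$$
By Eq. 6, $\|X\|$ is at most $Cr$ times the same exponential. A continuity argument keeps the exponential below $2$ as long as $r$ is below a small constant, which determines $\Theta_0$.

Finally, Eq. 8 gives $\frac d{dt}|X_{il}|\le|X_{il}|+C\|X_i-X_l\|$. Since $r$ grows at rate $1+\gamma>1$, integration proves Eq. 19.

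*Step 2: pairs in the middle of the order.* Let $|z_i|,|z_j|\le3$, and enlarge $m$ to $m(t)=4\epsilon+e^{\gamma t}|\bar y(0)|$. By Eq. 19, $\|X\|,\|X_j\|\le Cr$. By Eq. 19 and Chebyshev's inequality, the set of $l$ for which $X_{il}$ or $X_{jl}$ has met a bound by time $t$ has density at most $Cr(t)^2$. Define
$$\hat y(t)=y(T_1)+\int_{T_1}^tq,\qquad U(t)=\|y(T_1)\|+\int_{T_1}^t\|q\| .$$
Then $\|y\|,\|\hat y\|\le U$, and $y=\hat y$ outside that set. The means of $y$ and $\hat y$ therefore differ by at most $CrU$.

By Eq. 14, the mean $\mu$ of $\hat y$ satisfies $\dot\mu=\gamma\mu+O(rU)$. By Eq. 16, $\mu(T_1)=e^{\gamma T_1}\bar y(0)+O(\omega(T_1)m(T_1))$. Integration gives $\mu=e^{\gamma t}\bar y(0)+O(\omega m+rU)$. Using Eq. 14 again, together with $r\le\omega$, we obtain
$$\|q-\gamma e^{\gamma t}\bar y(0)\mathbf 1\|+|q_j-\gamma e^{\gamma t}\bar y(0)|\le C\omega(m+U).$$

Thus $\dot U\le\dot m+C\omega(m+U)$. Since $U(T_1)\le2m(T_1)$ and $\int_{T_1}^T\omega\le1/\gamma$, Gronwall's inequality gives $U\le Cm$. Now integrate $q_j$, starting from Eq. 16 at $T_1$. Since $|\bar y(0)|\le\omega m$ for large $N$, the result is
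$$\hat y_j(t)=\epsilon\Xi_{ij}+e^{\gamma t}\bar y(0)+O(\omega m).$$

Put $T_2=T-\Theta$. Choose the constant $\Theta\ge\Theta_0$ so large that this error is at most $m/4$, and that Eq. 19 keeps $|X_{ij}|<1$ until $T_2$. We have shown that

$$|y_j(T_2)-\epsilon\Xi_{ij}-e^{\gamma T_2}\bar y(0)|\le m(T_2)/4,\qquad\|y(T_2)\|\le Cm(T_2). \tag{20}$$

*Step 3: the network stops distinguishing a nearly tied pair.* Let $|z_i|\le1$, and let $r_2=r(T_2)$, a positive constant. If $z_i+\rho_+\le z_l\le3$, then Eq. 20 for the pair $l,i$ gives
$$X_{li}(T_2)\ge\tfrac34r_2(z_l-z_i)-(\lambda+1)\rho\ge\tfrac12r_2(z_l-z_i).$$
If $z_l>3$, then by Eq. 18 the neuron $l$ is downstream of some $p$ with $z_p\in[2,5/2]$. So $X_{li}(T_2)\ge X_{pi}(T_2)\ge r_2/2$. The case $z_l\le z_i-\rho_+$ is symmetric. By Eq. 18 and Theorem 1, we conclude that $X_{li}(t)=\operatorname{sgn}(z_l-z_i)$ whenever
$$|z_l-z_i|\ge\rho_+\quad\text{and}\quad\tfrac12r_2e^{t-T_2}\min(1,|z_l-z_i|)\ge1 .$$

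Now take a pair with $|z_i|,|z_j|\le1$ and $|z_i-z_j|\le\rho$. The entry $y_l$ vanishes when $X_{il}$ and $X_{jl}$ are at the same bound. For all $t\ge T_2$, the support of $y$ therefore has density at most
$$\phi(t)=C\big(e^{-(t-T_2)}+\rho_++N^{-1/3}\big).$$
Since $L$ is bounded, it follows that

$$\|q\|_\infty\le C\phi^{1/2}\|y\|,\qquad |Q_{ij}|\le C\phi. \tag{21}$$

For this pair $m(T_2)\le5\epsilon$. Also $\int_{T_2}^{T_0}\phi^{1/2}\le C$, because $T_0=O(\lambda)$. Equations 12, 20 and 21 give $\|y\|\le C\epsilon$ on $[T_2,T_0]$, and then $\int_{T_2}^{T_0}|q_j|\le C\epsilon$. Hence there is a constant $K$ such that
$$|X_{ij}(t)-\epsilon e^t\Xi_{ij}|\le K\epsilon e^t$$
on $[T_2,T_0]$, until $X_{ij}$ first meets a bound.

Suppose that $\Xi_{ij}\ge K+1$. Then $X_{ij}$ reaches $+1$ at a time between $T_0-\log(\lambda+K)$ and $T_0$. Since $T_0-T_2\ge\beta\lambda$, we have $\phi=o(1)$ from that time on. By Eq. 21, $|Q_{ij}|<1$ thereafter, so $X_{ij}$ stays at $1$ forever.

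*Step 4: counting.* Let $\mathcal N$ count the $k$-tuples of distinct neurons $(i_1,\dots,i_k)$ such that, with indices read cyclically,
$$|G_{i_n}|\le\tfrac12,\qquad|G_{i_{n+1}}-G_{i_n}|\le\rho,\qquad\Xi'_{i_{n+1}i_n}\ge K+2 .$$
By Step 3, each such tuple is a loop of maximal weights at all times $t\ge T_0$. Each loop is counted at most $k$ times.

Since $k\ge3$, the $k$ entries of $\Xi'$ involved are independent, and $\mathbb E\mathcal N\ge cN^k\rho^{k-1}$. Disjoint tuples give independent events. Pairs of tuples sharing $n\ge1$ neurons contribute at most $CN^{2k-n}\rho^{2k-n-1}$ to the variance. Thus
$$\frac{\operatorname{Var}\mathcal N}{(\mathbb E\mathcal N)^2}\le C\sum_{n=1}^kN^{-n+(n-1)\beta}\to0$$
when $\beta<k/(k-1)$. Chebyshev's inequality completes the proof of (b). $\square$

### 7. Freezing of the initial disorder

Suppose that $\beta<0$, and put $\zeta=1/2-\alpha\gamma>0$. Let $Z(t)$ be the matrix $\epsilon e^t\Xi$ with entries clipped to $[-1,1]$. It solves Eq. 4 with $Q=0$.

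For antisymmetric matrices define the seminorm
$$[X]=\|s(X)\|_\infty+\|X\|_{\rm op}/N\le2\max_iN^{-1}\sum_l|X_{il}| .$$
If the entries above the diagonal are independent, centered and bounded by one, then $\mathbb E\|X\|_{\rm op}\le C\sqrt N$ [16]. With Hoeffding's inequality for the row sums, this shows that $[X]$ has expectation at most $C\sqrt{\lambda/N}$.

Put $T_-=T_0-2\log\lambda$ and $T_+=T_0+\log\lambda$. By Markov's inequality, with probability tending to one,
$$\int_0^{T_+}[Z(t)]\,dt\le N^{-1/3},\qquad[\operatorname{sgn}\Xi]\le N^{-1/3}.$$

Let $\mathcal D=\|X-Z\|_\infty$. By Eq. 5, $\dot{\mathcal D}\le\mathcal D+\|Q\|_\infty$. We have $\sigma e^{(1+\gamma)T_-}\le N^{-\zeta}$ and $h(T_-)\to0$. On $[0,T_-]$, Lemma 3 and Eq. 15 therefore give
$$\dot{\mathcal D}\le(1+Ch)\mathcal D+C\sigma e^{(1+\gamma)t}+Ch\,[Z].$$
Since $\int_0^{T_-}h\le1$ and $e^{T_--t}h(t)\le1$, it follows that $\mathcal D(T_-)\le C(N^{-\zeta}+N^{-1/3})$.

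On $[T_-,T_+]$, Eq. 15 gives $\dot{\mathcal D}\le C(\mathcal D+[Z])$. This interval has length $3\log\lambda$, so
$$\mathcal D(T_+)\le\lambda^C(N^{-\zeta}+N^{-1/3})<1/\lambda .$$

Let $\mathcal S$ be the set of pairs with $|\Xi_{ij}|\ge1/\lambda$. On $\mathcal S$ we have $Z(T_+)=\operatorname{sgn}\Xi$. With probability tending to one, each row has at most $2N/\lambda$ entries outside $\mathcal S$.

As long as $|X_{ij}-\operatorname{sgn}\Xi_{ij}|\le1/\lambda$ on $\mathcal S$, we have $[X]\le N^{-1/3}+C/\lambda$, whatever the other entries do. Equation 15 then gives $\|Q\|_\infty\le1/4$. Each entry in $\mathcal S$ consequently moves toward $\operatorname{sgn}\Xi_{ij}$ at speed at least $1/2$, and stays there once it arrives. The condition thus persists, and $X=\operatorname{sgn}\Xi$ on $\mathcal S$ for all $t\ge T_++1$.

The signs of $\Xi$ orient every pair independently and uniformly. By Chebyshev's inequality, this orientation has $(1+o(1))N^k/(k2^k)$ cycles of length $k$ with probability tending to one. Changing $o(N^2)$ connections changes the count by $o(N^k)$. This proves (a), and completes the proof of Theorem 3. $\square$

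### 8. Spiking networks

By Eq. 3 of [8], the drift for linear Poisson neurons with equal rates and an odd window is proportional to $\sum f_{ab}A^aB^b$. Here $f_{ab}=\mathbb E\,S(\Gamma_a-\Gamma'_b)$, where $\Gamma_a$ is now a sum of $a$ independent variables of density $E$. These coefficients are bounded and antisymmetric. For the exponential window, normalized so that $f_{10}=1/2$, we have $f_{a0}=\chi^{a-1}/2$ for $a\ge1$.

Equations 7–9 hold unchanged. They give
$$\gamma=2\sum_{a\ge2}f_{a0}g^{a-1}=\frac{g\chi}{1-g\chi},\qquad L_{pl}\ge g\chi-Cg^2,$$
where $C$ depends only on $E$ and $\tau$. So $L\ge0$ for small $g$. The proofs of Theorems 1 and 3 use no other property of the coefficients, and Corollary 5 follows. $\square$
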